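\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem, hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\JB}{\mathrm{JB}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gs}{\tilde{G}^*}

\newtheorem{defin}{Definition}[section]
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{theorem}[defin]{Theorem}
\newtheorem{prop}[defin]{Proposition}
\newtheorem{corollary}[defin]{Corollary}

\title{A Short Proof That Agreement Implies Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frongillo, Neyman, and Waggoner proved that two Bayesian experts who nearly agree are nearly accurate, provided that their signals are \emph{rectangle substitutes}. Their proof searches for a partition of $[0,1]$ whose cut points seldom separate the experts' estimates. We give a shorter proof that replaces this search by a fixed family of overlapping intervals and Markov's inequality. The argument covers squared distance as well as the general theorem for Bregman divergences. It also gives better bounds: $\epsilon$-agreement implies $8\sqrt{\epsilon}$-accuracy for squared distance, in place of $10\epsilon^{1/3}$, and $O(\sqrt{\epsilon\log(1/\epsilon)})$-accuracy for KL divergence. Both rates are optimal.
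\end{abstract}

\section{Introduction}

Alice and Bob are forecasting next year's harvest. They have a common prior, but Alice has studied the weather and Bob has studied the soil. After a brief conversation their forecasts are almost the same. Is there anything to gain by comparing the rest of their notes?

That they can come to agree is well understood. Aumann \cite{Aum76} showed that commonly known posteriors must coincide, and Aaronson \cite{Aar05} showed that approximate agreement can be reached with a number of bits that depends only on the tolerance. The shared forecast may nonetheless be poor. If the quantity of interest is the parity of two independent fair bits, one held by each expert, then both forecast $\frac12$, although together they know the answer.

Frongillo, Neyman, and Waggoner \cite{FNW21} identified a diminishing-returns condition on the signals, \emph{rectangle substitutes}, that rules out such failures. Their main theorem says that under this condition approximate agreement implies approximate accuracy, no matter how the agreement came about. In this paper we give a simpler proof of that theorem.

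\subsection{Overview of approach and results}

The proof in \cite{FNW21} cuts $[0,1]$ into short intervals and imagines telling Bob which one contains Alice's estimate. By substitutes, this would make him accurate. It remains to show that he could have guessed the interval himself. The difficulty is that two estimates can be very close and still lie on opposite sides of a cut, so the cuts have to be fitted to the joint distribution of the estimates. For squared distance this is done by the probabilistic method \cite[Claim 3.3]{FNW21}. For Bregman divergences it takes a two-stage construction, a further subdivision of every interval, and a recursive use of an approximate triangle inequality \cite[Algorithm C.3, Lemma C.4, Claims C.5 and C.6]{FNW21}.

We let the intervals overlap. Bob picks an interval whose \emph{middle half} contains his own estimate, and forecasts as if Alice's estimate were in that interval. He can be wrong about this only when the two estimates are far apart, which is rare by Markov's inequality. Every point lies in two intervals, so the overlap costs at most a factor of two. The intervals do not depend on the information structure, and none of the steps listed above is needed.

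In Section~\ref{sec:quad} this reduces the squared distance case to a chain of three inequalities, which shows that \textbf{$\epsilon$-agreement implies $8\sqrt\epsilon$-accuracy}. In Section~\ref{sec:bregman} we show that \textbf{the same intervals, measured in the appropriate divergence, prove the general Bregman theorem}, again with a better bound. These results imply Theorems 3.1 and 4.18 of \cite{FNW21}, constants included. Section~\ref{sec:tight} shows that the new rates for squared distance and KL divergence cannot be improved. The proofs of the two main theorems are given in full in the body and do not use the appendices.

\subsection{Related Work}

The model and the theorem are due to \cite{FNW21}, building on the notion of informational substitutes of Chen and Waggoner \cite{CW16}. They are also presented in Neyman's thesis \cite[Chapter 8]{Ney24}. We know of no other proof. We keep several ideas from \cite{FNW21}: applying substitutes to the set of signals that put Alice's estimate in a short interval, measuring intervals by Jensen-Bregman divergence, and paying for rare events with a concave modulus of continuity. Working with several shifted partitions to avoid boundary effects is a familiar device elsewhere, for instance in approximation algorithms \cite{HM85}. We do not revisit the separate result of \cite{FNW21} on protocols that reach agreement.

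Kong and Schoenebeck \cite{KS23} give a short information-theoretic proof of a related statement. They assume that the signals are independent given the outcome, and their notion of consensus asks each expert to be close to an outside observer of the conversation. That is a stronger requirement than being close to one another: two silent experts with the same signal agree exactly, while the observer may know nothing. Under the stronger notion, accuracy follows from rectangle substitutes immediately \cite[Appendix D]{FNW21}. Collina et al.\ \cite{CGG+25} obtain aggregation guarantees for particular protocols under a weak learning condition, whereas the theorem considered here applies to every protocol.

\section{Preliminaries} \label{sec:prelims}

The definitions in this section are those of \cite{FNW21}.

\subsection{Information Structures}

An \emph{information structure} is a probability space carrying Alice's signal $\sigma\in\cS$, Bob's signal $\tau\in\cT$, and a random variable $Y\in[0,1]$. For measurable $S\subseteq\cS$ and $T\subseteq\cT$, we also write $S$ and $T$ for the events $\sigma\in S$ and $\tau\in T$. The letter $\mu$ denotes the expectation of $Y$ given its subscripts. For example,
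\[
\mu_{\sigma\tau}=\E[Y\mid\sigma,\tau],\qquad \mu_\tau=\E[Y\mid\tau],\qquad \mu_S=\E[Y\mid S],\qquad
\mu_{S\tau}=\frac{\E[Y\one_S\mid\tau]}{\PP[S\mid\tau]} .
\]
We set $\mu_{S\tau}=\frac12$ where the denominator vanishes. It will matter that $\mu_{S\tau}$ is a function of $\tau$ alone, so Bob can compute it whether or not $\sigma$ actually lies in $S$.

\subsection{Agreement Protocols}

In a \emph{protocol}, the experts alternate messages, each determined by the sender's signal and the earlier messages. The signal pairs that produce a given transcript form a \emph{rectangle} $S\times T$, and these rectangles partition $\cS\times\cT$. When the protocol ends, Alice's expectation is $a=\mu_{\sigma T}$ and Bob's is $b=\mu_{S\tau}$.

\begin{defin}
The experts \emph{$\epsilon$-agree} if $\frac14\E[(a-b)^2]\le\epsilon$.
\end{defin}

\subsection{Accuracy and Informational Substitutes}

\begin{defin}
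The experts are \emph{$\epsilon$-accurate} if both $\E[(\mu_{\sigma\tau}-a)^2]$ and $\E[(\mu_{\sigma\tau}-b)^2]$ are at most $\epsilon$.
\end{defin}

\begin{defin} \label{def:subs}
An information structure satisfies \emph{rectangle substitutes} if on every rectangle $S\times T$ the error $e(Z):=\E[(Y-Z)^2\mid S,T]$ obeys
\[
e(\mu_{S\tau})-e(\mu_{\sigma\tau})\le e(\mu_{ST})-e(\mu_{\sigma T}).
\]
\end{defin}

Rearranging shows that the condition is symmetric in Alice and Bob. It also survives conditioning on a transcript, since a rectangle inside a rectangle is a rectangle.\footnote{If individual transcripts have probability zero, the definition is understood to apply to the conditional distributions on their rectangles, as it is in \cite{FNW21}.}

Recall the Pythagorean identity: $\E[(X-C)^2]=\E[(X-B)^2]+\E[(B-C)^2]$ whenever $B=\E[X\mid\mathcal F]$ and $C$ is $\mathcal F$-measurable. It shows that conditional expectations minimize squared error. It also turns the case $T=\cT$ of Definition~\ref{def:subs} into
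\begin{equation} \label{eq:subs}
\E[(\mu_{\sigma\tau}-\mu_{S\tau})^2\one_S]\le\E[(\mu_\sigma-\mu_S)^2\one_S].
\end{equation}

\section{Results for Squared Distance} \label{sec:quad}

\subsection{Agreement Implies Accuracy}

\begin{theorem} \label{thm:quad}
Assume rectangle substitutes. If Alice and Bob $\epsilon$-agree at the end of a protocol, then they are $8\sqrt\epsilon$-accurate.
\end{theorem}

Squared errors are at most $1$, and $\min(1,8\sqrt\epsilon)\le(8\sqrt\epsilon)^{2/3}=4\epsilon^{1/3}$. So this implies the bound $10\epsilon^{1/3}$ of \cite[Theorem 3.1]{FNW21}. As in that paper, we deduce the theorem from a statement about experts who have not communicated.

\begin{lemma} \label{lem:quad}
Assume rectangle substitutes. For every $h>0$,
\[
\E[(\mu_{\sigma\tau}-\mu_\tau)^2]\le h^2+\PP\big[|\mu_\sigma-\mu_\tau|>h/2\big].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
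Apply the lemma conditionally on each transcript, average, and use Markov's inequality:
\[
\E[(\mu_{\sigma\tau}-b)^2]\le h^2+\PP\big[|a-b|>h/2\big]\le h^2+\frac{16\epsilon}{h^2}.
\]
Take $h^2=4\sqrt\epsilon$, or let $h\to0$ if $\epsilon=0$. The bound for Alice is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
For each integer $k$, let
\[
S_k=\{\sigma: -h\le\mu_\sigma-kh<h\},\qquad T_k=\{\tau: -h/2\le\mu_\tau-kh<h/2\}.
\]
Then
\begin{align}
\E[(\mu_{\sigma\tau}-\mu_\tau)^2\one_{T_k}]
&\le\E[(\mu_{\sigma\tau}-\mu_{S_k\tau})^2\one_{T_k}] \notag\\
&\le\E[(\mu_{\sigma\tau}-\mu_{S_k\tau})^2\one_{S_k}]+\PP[\sigma\notin S_k,\ \tau\in T_k] \label{eq:chain}\\
&\le\E[(\mu_\sigma-kh)^2\one_{S_k}]+\PP[\sigma\notin S_k,\ \tau\in T_k]. \notag
\end{align}
The first step holds because $\mu_\tau$ is the best estimate of $\mu_{\sigma\tau}$ given $\tau$. The second holds because squared errors lie in $[0,1]$. The third is Equation~\ref{eq:subs}, together with the fact that $\mu_{S_k}$ is the best constant estimate of $\mu_\sigma$ on $S_k$.

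Now sum over $k$. The $T_k$ partition $\cT$, so the left sides add up to Bob's error. Each $\sigma$ lies in exactly two of the $S_k$, and the two distances $|\mu_\sigma-kh|$ add up to $h$, so their squares add up to at most $h^2$. Finally, the events $\{\sigma\notin S_k,\ \tau\in T_k\}$ are disjoint, and each forces $|\mu_\sigma-\mu_\tau|>h/2$.
\end{proof}

Aaronson's discretized protocol reaches $\epsilon$-agreement with $O(1/\epsilon)$ bits (\cite{Aar05}, in the form stated in \cite[Theorem 2.4]{FNW21}). Under rectangle substitutes it therefore reaches $\epsilon$-accuracy with $O(1/\epsilon^2)$ bits. The earlier bound for this protocol was $O(1/\epsilon^3)$.

\subsection{Graceful Decay Under Approximate Substitutes}

Following \cite{FNW21}, say that \emph{$\delta$-approximate rectangle substitutes} holds if, for every partition of $\cS\times\cT$ into rectangles,
\[
\E[(\mu_{\sigma\tau}-\mu_{S\tau})^2]\le\E[(\mu_{\sigma T}-\mu_{ST})^2]+\delta,
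\]
where $S\times T$ is the part containing $(\sigma,\tau)$. Only the last step of Equation~\ref{eq:chain} uses substitutes, so the argument adapts to this setting.

\begin{theorem} \label{thm:approx}
Assume $\delta$-approximate rectangle substitutes. If Alice and Bob $\epsilon$-agree at the end of a protocol, then they are $\min(8\sqrt\epsilon+2\delta,\ 2\epsilon^{1/3}+\delta)$-accurate.
\end{theorem}

This implies the bound $10\epsilon^{1/3}+\delta$ of \cite[Theorem 3.9]{FNW21}. The proof is in Appendix~\ref{appx:approx}.

\section{Results for Other Divergence Measures} \label{sec:bregman}

\subsection{Preliminaries on Bregman Divergences}

Let $G:[0,1]\to\mathbb R$ be strictly convex, continuous,\footnote{Continuity at the endpoints is implicit in \cite{FNW21}, where it is used in Algorithm C.3.} and differentiable on $(0,1)$. Its \emph{Bregman divergence} and \emph{Jensen-Bregman divergence} are
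\[
D_G(y\parallel x)=G(y)-G(x)-(y-x)G'(x),\qquad
\JB_G(x,y)=\frac{G(x)+G(y)}2-G\Big(\frac{x+y}2\Big),
\]
with $D_G(x\parallel x)=0$ at the endpoints as well. The following definitions, again from \cite{FNW21}, reduce to those of Section~\ref{sec:prelims} when $G(x)=x^2$.

\begin{defin}
With respect to $G$, the experts \emph{$\epsilon$-agree} if $\E[\JB_G(a,b)]\le\epsilon$. They are \emph{$\epsilon$-accurate} if both $\E[D_G(\mu_{\sigma\tau}\parallel a)]$ and $\E[D_G(\mu_{\sigma\tau}\parallel b)]$ are at most $\epsilon$. \emph{Rectangle substitutes} is Definition~\ref{def:subs} with $e(Z):=\E[D_G(Y\parallel Z)\mid S,T]$.
\end{defin}

If $B=\E[X\mid\mathcal F]$, then the linear term of $D_G(X\parallel B)$ has conditional mean zero, so $\E[D_G(X\parallel B)]=\E[G(X)-G(B)]$. (Where $B\in\{0,1\}$ we have $X=B$ almost surely, so an infinite derivative does no harm.) The case $T=\cT$ of rectangle substitutes thus reads
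\begin{equation} \label{eq:subs_bregman}
\E\big[(G(\mu_{\sigma\tau})-G(\mu_{S\tau}))\one_S\big]\le\E\big[(G(\mu_\sigma)-G(\mu_S))\one_S\big].
\end{equation}

We need two standard facts about convex functions. Both are also used in \cite{FNW21}, and the second is a converse to Jensen's inequality due to Simi\'c \cite{Sim08}.

\begin{prop} \label{prop:facts}
Let $0\le u\le v\le1$.
\begin{enumerate}[label=(\roman*)]
\item \label{item:mono} $\JB_G(u,v)$ does not decrease when the interval $[u,v]$ is enlarged.
\item \label{item:gap} If $X$ takes values in $[u,v]$, then $\E[G(X)]-G(\E[X])\le2\,\JB_G(u,v)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The derivative in $v$ is $\frac12\big(G'(v)-G'(\frac{u+v}2)\big)\ge0$, and likewise the derivative in $u$ is at most $0$.

(ii) Let $X'=u+v-X$. Convexity gives $\E[G(X)]+\E[G(X')]\le G(u)+G(v)$, and also $\E[G(X')]\ge G(\E[X'])\ge2G(\frac{u+v}2)-G(\E[X])$. Subtract the second inequality from the first.
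\end{proof}

\subsection{Agreement Implies Accuracy for Bregman Divergences}

The theorem of \cite{FNW21} involves two features of $G$. The first is a constant $c>0$ for which the \emph{$c$-approximate triangle inequality} holds:
\[
\JB_G(x,y)+\JB_G(y,z)\ge c\,\JB_G(x,z)\qquad\text{for all }x,y,z\in[0,1].
\]
Setting $y=x$ shows that $c\le1$. The second is the concave envelope $\Gs$ on $[0,1]$ of the function $t\mapsto\max_{|x-y|\le t}(G(x)-G(y))$. We set $\Gs(t)=\Gs(1)$ for $t>1$. Then $\Gs$ is nonnegative, concave, and nondecreasing, and
\begin{equation} \label{eq:modulus}
G(x)-G(y)\le\Gs(|x-y|),\qquad \lambda\Gs(t)\le\Gs(\lambda t)\quad(0\le\lambda\le1).
\end{equation}

\begin{theorem} \label{thm:bregman}
Assume the $c$-approximate triangle inequality and rectangle substitutes with respect to $G$. If Alice and Bob $\epsilon$-agree at the end of a protocol, then for every $\beta>0$ they are
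\[
\Big(\frac{8}{c^2}\beta+4\Gs\Big(\frac\epsilon\beta\Big)\Big)\text{-accurate}.
\]
\end{theorem}

The bound in \cite[Theorem 4.18]{FNW21} is $\frac8{c^2}\beta+16\Gs((\epsilon/\beta)^\theta)$, where $\theta=1/(1-\log_2c)\in(0,1]$. Since $\Gs(t)\le\Gs(t^\theta)$ for all $t\ge0$, Theorem~\ref{thm:bregman} implies that result, and hence its special cases (Theorem 4.14 and Corollaries 4.15 and 4.17 there). Once more it is enough to treat experts who have not communicated.

\begin{lemma} \label{lem:bregman}
Assume the $c$-approximate triangle inequality and rectangle substitutes with respect to $G$. Let $\beta>0$ and $Q=\PP[\JB_G(\mu_\sigma,\mu_\tau)\ge\beta/2]$. Then
\[
\E[D_G(\mu_{\sigma\tau}\parallel\mu_\tau)]\le\frac8{c^2}\beta+2\Gs(Q).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bregman}]
Apply the lemma conditionally on each transcript. By Markov's inequality, the average of $Q$ over transcripts is at most $2\epsilon/\beta$. By concavity, the average of $2\Gs(Q)$ is at most $2\Gs(2\epsilon/\beta)\le4\Gs(\epsilon/\beta)$. This is the bound for Bob, and the bound for Alice is symmetric.
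\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bregman}]
Going from left to right, choose $0=x_0<x_1<\dots<x_n=1$ with $\JB_G(x_{i-1},x_i)=\beta/2$ for $i<n$ and $\JB_G(x_{n-1},x_n)\le\beta/2$. The process ends because $G$ is uniformly continuous. Let $I_i=[x_{i-1},x_i)$, except that $I_n$ is closed and $I_i$ is empty for $i\notin\{1,\dots,n\}$. For each integer $k$, let
\[
S_k=\{\sigma:\mu_\sigma\in I_{2k-1}\cup I_{2k}\cup I_{2k+1}\cup I_{2k+2}\},\qquad
T_k=\{\tau:\mu_\tau\in I_{2k}\cup I_{2k+1}\}.
\]
As before, the $T_k$ partition $\cT$ and each $\sigma$ lies in two of the $S_k$.

For the $k$ with $\tau\in T_k$, let $Z=\mu_{S_k\tau}$ and let $A$ be the event that $\sigma\in S_k$. So $Z$ is Bob's forecast when he assumes that $A$ holds. If $A$ fails, then a whole interval $I_i$ with $1<i<n$ lies between $\mu_\sigma$ and $\mu_\tau$. Hence $\PP[A^c]\le Q$ by Proposition~\ref{prop:facts}\ref{item:mono}. Bob's error is
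\[
\E[G(\mu_{\sigma\tau})-G(\mu_\tau)]
=\E\big[(G(\mu_{\sigma\tau})-G(Z))\one_A\big]
+\E\big[(G(\mu_{\sigma\tau})-G(Z))\one_{A^c}\big]
+\E[G(Z)-G(\mu_\tau)],
\]
and we bound the three terms in turn.

By the approximate triangle inequality, the union of two consecutive intervals has endpoints at Jensen-Bregman divergence at most $\beta/c$. Applying it again, the union of four has endpoints at divergence at most $2\beta/c^2$. Therefore
\begin{align*}
\E\big[(G(\mu_{\sigma\tau})-G(\mu_{S_k\tau}))\one_{S_k}\one_{T_k}\big]
&\le\E\big[(G(\mu_{\sigma\tau})-G(\mu_{S_k\tau}))\one_{S_k}\big]\\
&\le\E\big[(G(\mu_\sigma)-G(\mu_{S_k}))\one_{S_k}\big]
\le\frac{4\beta}{c^2}\,\PP[S_k].
\end{align*}
We may drop $\one_{T_k}$ because the remaining integrand has nonnegative expectation given $\tau$, by Jensen's inequality. The other two steps are Equation~\ref{eq:subs_bregman} and Proposition~\ref{prop:facts}\ref{item:gap}. Since $\sum_k\PP[S_k]=2$, summing over $k$ bounds the first term by $8\beta/c^2$.

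The second term is at most $Q\,\Gs(1)\le\Gs(Q)$ by Equation~\ref{eq:modulus}.

For the third term, the definition of $Z$ gives $\E[(\mu_{\sigma\tau}-Z)\one_A\mid\tau]=0$. As $Z$ is a function of $\tau$, it follows that $\mu_\tau-Z=\E[(\mu_{\sigma\tau}-Z)\one_{A^c}\mid\tau]$, and so $\E[|\mu_\tau-Z|]\le Q$. By Equation~\ref{eq:modulus} and concavity, the third term is at most $\Gs(Q)$ as well.
\end{proof}

\begin{corollary} \label{cor:kl}
Let $G(x)=x\log x+(1-x)\log(1-x)$, so that $D_G$ is KL divergence. Under rectangle substitutes, $\epsilon$-agreement implies $O(\sqrt{\epsilon\log(1/\epsilon)})$-accuracy as $\epsilon\to0$.
\end{corollary}

\begin{proof}
For this $G$, the function $\sqrt{\JB_G}$ is a metric \cite{ES03}, so we may take $c=\frac12$. For $t\le\frac12$ we have $\Gs(t)=-G(t)\le t\log(e/t)$. Choose $\beta=\sqrt{\epsilon\log(1/\epsilon)}$.
\end{proof}

The corresponding rate in \cite{FNW21} is $O(\epsilon^{1/3}(\log(1/\epsilon))^{2/3})$.

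\section{Optimality of the Rates} \label{sec:tight}

For the two most common error measures, the argument above loses only a constant factor. One-bit signals and the empty protocol are enough to show this.

\begin{prop} \label{prop:tight}
For squared distance, there are arbitrarily small $\epsilon>0$ and information structures satisfying rectangle substitutes in which the experts $\epsilon$-agree without communicating and Bob's error is at least $\frac12\sqrt\epsilon$. The same holds for KL divergence, with error at least $\frac12\sqrt{\epsilon\log(1/\epsilon)}$.
\end{prop}

The proof is in Appendix~\ref{appx:tight}. The proposition concerns what agreement alone can guarantee, and a particular protocol may become accurate sooner. It would be interesting to know whether Aaronson's discretized protocol, which resembles trading in a market, can really need on the order of $1/\epsilon^2$ bits to reach $\epsilon$-accuracy under rectangle substitutes.

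\appendix

\section{Details Omitted From Section~\ref{sec:quad}} \label{appx:approx}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
By the Pythagorean identity the hypothesis is symmetric in the experts, so we treat Bob. Inside each transcript rectangle $S\times T$, take sets $S_k\subseteq S$ and a partition $(T_k)$ of $T$, and let $k(\tau)$ be the index with $\tau\in T_{k(\tau)}$. Sum the first two steps of Equation~\ref{eq:chain} over $k$ and average over transcripts to get
\begin{equation} \label{eq:approx}
\E[(\mu_{\sigma\tau}-b)^2]\le\E\Big[\sum_k(\mu_{\sigma\tau}-\mu_{S_k\tau})^2\one_{S_k}\Big]+\PP[\sigma\notin S_{k(\tau)}].
\end{equation}

First use the sets from the proof of Lemma~\ref{lem:quad}, with $a,b$ in place of $\mu_\sigma,\mu_\tau$. As the transcript varies, the rectangles $S_k\times T$ with $k$ even partition $\cS\times\cT$, and so do those with $k$ odd. Applying the hypothesis to both partitions bounds the first term on the right of Equation~\ref{eq:approx} by $\E[\sum_k(a-kh)^2\one_{S_k}]+2\delta\le h^2+2\delta$. The second term is at most $16\epsilon/h^2$ as before. Taking $h^2=4\sqrt\epsilon$ gives $8\sqrt\epsilon+2\delta$.

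To pay for $\delta$ only once, we use a single partition and average over the position of its cuts, an idea from \cite[Claim 3.3]{FNW21}. For $u\in[0,h)$, let $S_k$ and $T_k$ consist of the signals for which $a$ and $b$, respectively, lie in $[u+kh,\,u+(k+1)h)$. A random variable confined to such an interval has variance at most $h^2/4$, so the first term is at most $h^2/4+\delta$. The second term, averaged over a uniform $u$, is at most $\E[|a-b|]/h\le2\sqrt\epsilon/h$. Taking $h=2\epsilon^{1/6}$ gives $2\epsilon^{1/3}+\delta$. If $\epsilon=0$, let $h\to0$ in both arguments.
\end{proof}

\section{Details Omitted From Section~\ref{sec:tight}} \label{appx:tight}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Fix a small $q>0$ and let $h\in[0,1]$. Let $\sigma$ be a fair bit, and obtain $\tau$ by flipping $\sigma$ independently with probability $q$. Set $Y=h\sigma$ if $\sigma=\tau$, and $Y=1$ otherwise. Each expert's estimate is $q$ on signal $0$ and $q+(1-q)h$ on signal $1$. Put
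\[
J(h)=\JB_G(q,\ q+(1-q)h),\qquad R(h)=\E[G(Y)-G(\mu_\tau)],\qquad \Delta=(1-q)G(0)+qG(1)-G(q).
\]
Since $Y=\mu_{\sigma\tau}$, Bob's error is $R(h)$. His error given $\tau=0$ is $\Delta$, so $R(h)\ge\Delta/2>0$, with equality in the first inequality at $h=1$.

We have $J(0)=0<R(0)$. As $q\to0$, we have $J(1)\to\JB_G(0,1)>0$ and $R(1)\to0$. So for small $q$, continuity gives an $h$ with $J(h)=R(h)$. Fix this $h$ and call the common value $R$.

Rectangle substitutes now holds with equality. On the full rectangle its two sides are $R(h)$ and $J(h)$. On any other rectangle one of the signals is constant, and the two sides coincide. The experts' estimates differ with probability $q$, so they $\epsilon$-agree for $\epsilon=qR$. This is positive and at most $q\,\JB_G(0,1)$, so it tends to $0$ with $q$. Moreover,
\[
R^2=\frac{\epsilon R}{q}\ge\frac{\epsilon\Delta}{2q}.
\]
For squared distance, $\Delta/q=1-q\ge\frac12$, so $R^2\ge\epsilon/4$. For KL divergence, $\Delta/q\ge\log(1/q)$. For small $q$ this gives $\epsilon\ge q\Delta/2\ge q^2$, so $\log(1/q)\ge\frac12\log(1/\epsilon)$ and $R^2\ge\frac14\epsilon\log(1/\epsilon)$.
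\end{proof}

\end{document}
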